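# Simple regret for planning with infinitely many actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Monte Carlo planning when the actions of each state can only be sampled from a reservoir, and each action may lead to infinitely many next states. With a single decision, this is the infinitely many armed bandit. There, Carpentier and Valko showed that the optimal simple regret is $n^{-1/\max(2,\beta)}$ up to logarithms, where $\beta$ measures how rare near-optimal arms are. Existing guarantees for tree search with sampled actions have exponents that deteriorate with the horizon $H$. We prove that, for $\beta$-regular reservoirs, the bandit exponent is attainable at every fixed horizon. Moreover, we determine the minimax simple regret up to a constant factor for all $H$ and $\beta$, including every logarithm and iterated logarithm. One anytime algorithm attains all these rates without knowing $\beta$, and it also handles two-player games.

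## 1 Introduction

A planner with a very large action set usually cannot enumerate it. It samples a few actions, simulates their consequences, and samples further actions in the states that it reaches. This is the idea behind *progressive widening* in tree search (Couëtoux et al., 2011). Every node of such a search is an *infinitely many armed bandit* (Berry et al., 1997; Wang et al., 2008), whose arms are evaluated by solving other such bandits.

For one node, Carpentier and Valko (2015) studied the simple regret when a fraction of order $\varepsilon^\beta$ of the arms is $\varepsilon$-optimal. They proved that finding such an arm takes $\varepsilon^{-\max(2,\beta)}$ samples, up to logarithms. The cost $\varepsilon^{-\beta}$ of meeting a good arm and the cost $\varepsilon^{-2}$ of evaluating it therefore do not multiply. Zhao et al. (2023) and Pilliat (2025) reach this exponent without knowing the reservoir.

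In the known analyses of planning, costs do multiply from one stage to the next. The exponent of sparse sampling (Kearns et al., 2002) is linear in $H$, even with finitely many actions. Grill et al. (2016) avoid this growth for finitely many actions, under conditions on the gaps. For sampled actions, Auger et al. (2013) assume a polynomial lower bound on the mass of near-optimal actions, and obtain a rate whose exponent shrinks with the depth. We ask whether the phenomenon found by Carpentier and Valko survives when bandits are nested, and what exactly one more decision costs. Our results are the following.

- We give an anytime algorithm whose simple regret after $n$ simulator calls is of order
$$
\psi(n)=\begin{cases}
n^{-1/2}(\log n)^{H-1}, & \beta<2,\\
n^{-1/2}(\log n)^{3H/2-1}(\log\log n)^{H/2}, & \beta=2,\\
n^{-1/\beta}(\log n\,\log\log n)^{(H-1)/\beta}, & \beta>2.
\end{cases}
\tag{1}
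$$
- We prove lower bounds that match (1) up to a constant, for every $\beta$ and $H$.
- We give three extensions:
  - the exact rate for deterministic simulators;
  - a bound that is explicit in the horizon;
  - an example showing that a lower bound on the mass of good actions cannot, by itself, give a horizon-free exponent.

Two other lines of work are close. Mao et al. (2020) and Dam (2026) plan with continuous actions by using a geometry on the actions and smoothness of the values. We have neither. Multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) estimates repeatedly nested expectations at cost $\varepsilon^{-2-\eta}$ when successive stages are linked by known Lipschitz functions (Syed and Wang, 2023; see also Şen et al., 2026). We use that technique to average over next states. In our problem, however, the link between two stages is the end point of an unknown distribution, and computing it is itself a search.

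## 2 Setting

**Learning setting** Each state has a *height*, the number of decisions that remain. A state $s$ of height $0$ is a reward $V(s)$. A state $s$ of height $h\ge1$ has a *reservoir* $\mathcal L_s$, which is a distribution over actions of height $h$. An action of height $h$ is a distribution over states of height $h-1$. All maps are assumed measurable. Values are defined by
$$
Q(a)=\mathbb E_{s'\sim a}V(s'),\qquad V(s)=\operatorname*{ess\,sup}_{a\sim\mathcal L_s}Q(a).
$$
Some states may be marked as belonging to an opponent, in which case the supremum becomes an infimum. The *gap* of an action drawn at $s$ is $\Delta(a)=|V(s)-Q(a)|$.

The learner starts with a root $s_0$ of height $H$. A *call* either draws a new action from a state obtained earlier, or *pulls* an action obtained earlier and receives a new state. As in the bandit model, states and actions carry no side information. Only rewards and opponent marks are observed. After $n$ calls, the learner recommends an action $\widehat a$ drawn at the root, and incurs the simple regret
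$$r_n=\Delta(\widehat a).$$
For $H=1$, this is the setting of Carpentier and Valko (2015).

**Assumption on the samples**

**Assumption 1 (Bounded rewards).** All rewards lie in $[0,1]$.

Rewards collected along the way are covered by storing their sum in the state and dividing by $H$.

**Assumption on the reservoirs** Let $F_s(x)=\mathbb P_{a\sim\mathcal L_s}(\Delta(a)\le x)$.

**Assumption 2 ($\beta$-regularity).** There are $\beta>0$ and $\kappa\ge1$ such that, for every nonterminal state $s$ and all $0<x\le y$,
$$F_s(y)\le\kappa\,(y/x)^\beta F_s(x).$$

We write $\mathcal P(H,\beta,\kappa)$ for the problems that satisfy both assumptions. Assumption 2 holds in each of the following cases.

- Every state satisfies the condition of Carpentier and Valko, $Ex^\beta\le F_s(x)\le E'x^\beta$ for $x\le B$. Then $\kappa=\max(E',B^{-\beta})/E$.
- Actions are uniform on a convex body in $\mathbb R^d$, on which $Q$ is continuous and concave. Then $\beta=d$ and $\kappa=1$, because shrinking $\{\Delta\le y\}$ towards a maximizer by the factor $x/y$ maps it into $\{\Delta\le x\}$.
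- Actions are uniform on a set of at most $\kappa$ elements. Then any $\beta$ works.

## 3 Main results

We state the lower bounds first, and then the algorithm that matches them.

### 3.1 Lower bounds

The following theorem is proved in Appendix C.

**Theorem 1 (Lower bounds).** *Let $\beta>0$ and $H\ge1$, and let $\kappa$ exceed a constant that depends only on $\beta$. There are $c>0$ and $n_0$, depending only on $\beta$ and $H$, with the following property. For every $n\ge n_0$ and every learner, some problem in $\mathcal P(H,\beta,\kappa)$ without an opponent satisfies*
$$\mathbb P\big(r_n\ge c\,\psi(n)\big)\ge1/2 .$$

**Remark 1.** Put $\lambda=\log(1/\varepsilon)$. Inverting (1), the number of calls needed for accuracy $\varepsilon$ is of order
$$
\Psi(\varepsilon)=\begin{cases}
\varepsilon^{-2}\lambda^{2(H-1)}, & \beta<2,\\
\varepsilon^{-2}\lambda^{2(H-1)}(\lambda\log\lambda)^{H}, & \beta=2,\\
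\varepsilon^{-\beta}(\lambda\log\lambda)^{H-1}, & \beta>2.
\end{cases}
$$
The change of regime at $\beta=2$ thus decides which half of the Bellman equation is expensive. For $\beta<2$, maximizing over actions costs a constant factor, and each further expectation costs $\lambda^2$. For $\beta>2$, expectations cost a constant factor, and each further maximization costs $\lambda\log\lambda$. The reason is that, above the last stage, evaluating an action to accuracy $x$ costs about $x^{-\beta}$. This balances the mass $x^\beta$ of the actions with gap $x$, so every scale contributes equally. At $\beta=2$, both prices are paid at every stage.

### 3.2 CHAMP and its upper bounds

**The CHAMP algorithm** Our algorithm, for *challenge-based multilevel planning*, has one parameter. This is a number $D$ such that $F_s(2x)\le DF_s(x)$ for all $s$ and $x$. Any $D\ge\kappa2^\beta$ will do. Set
$$
m=\lceil17D^6\rceil,\qquad k_0=\lceil\log_4(64(m+1))\rceil,\qquad p_{ij}=\frac1{16D\min(j,\,i-j+1)^2}.
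$$
An integer argument $l$ asks for accuracy $2^{-l}$. Every run of a subroutine uses fresh samples. At an opponent's state, Select compares the negatives of the estimates.

> **Algorithm 1: CHAMP**
>
> **Select$(s,l)$.** Draw a champion $c_0\sim\mathcal L_s$. For each phase $i=1,\dots,l$:
> 1. Draw a challenger $a\sim\mathcal L_s$ and hold duels $j=1,\dots,i$. Discard $a$ at the first duel in which
> $$\mathrm{Med}(a,j,p_{ij})<\mathrm{Med}(c_{i-1},j,p_{ij})-3\cdot2^{-j}.$$
> 2. Repeat step 1 until $m$ challengers have survived all $i$ duels.
> 3. Run Eval$(\cdot,i+k_0)$ on the survivors and on $c_{i-1}$. Let $c_i$ be the one with the largest estimate.
>
> Return $c_l$.
>
> **Med$(a,j,p)$.** Return the median of $\lceil8\log(1/p)\rceil$ runs of Eval$(a,j+1)$.
>
> **Value$(s,l)$.** Return $0$ if $l=0$, and Eval$(\mathrm{Select}(s,l+1),l+1)$ otherwise.
>
> **Eval$(a,l)$.** If $a$ has height $1$, return the mean of $4^l$ pulls. Otherwise put $J=l+1$. For $j=1,\dots,J$, pull $a$
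> $$N_j=9\cdot4^{J-j}\min\big(J,(J-j+1)^2\big)$$
> times, and average Value$(s',j)-{}$Value$(s',j-1)$ over the states $s'$ received. Return the sum of the $J$ averages.
>
> **Output.** Run Select$(s_0,\infty)$. When interrupted, recommend the latest champion.

**Discussion** Eval is a standard multilevel estimator. Challenging a champion with growing sample sizes is familiar from streaming best-arm identification (Assadi and Wang, 2020). Here the champion serves as a threshold that can never exceed $V(s)$, so the search ends without a budget that depends on $\beta$. The slack in the duels lets actions that are as good as the champion survive with probability at least $1/2$. Both $p_{ij}$ and $N_j$ contain a minimum of two terms, which makes a single choice optimal in all three regimes.

**Main result**

**Theorem 2 (Upper bounds).** *Let $D\ge\kappa2^\beta$. There is a constant $C$, depending only on $H,\beta,\kappa,D$, such that the following hold on every problem in $\mathcal P(H,\beta,\kappa)$.*

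- *For $l\ge2$, the action* Select$(s_0,l)$ *has mean squared gap at most $4^{-l}$, and* Value$(s_0,l)$ *estimates $V(s_0)$ with mean squared error at most $4^{-l}$. Each uses at most $C\,\Psi(2^{-l})$ calls in expectation.*
- *For $n\ge16$ and $\delta\in(0,1)$, CHAMP satisfies $r_n\le C\psi(n)/\delta$ with probability at least $1-\delta$.*

*Short proof sketch.* Suppose the champion has gap $g$. A challenger then survives $j$ duels with probability of order $F_s(g+2^{-j})$. Whatever $g$ is, at most about $2^{\beta(i-j)}$ challengers therefore reach duel $j$ for each survivor of phase $i$. A constant fraction of the survivors have a gap below $(g+2^{-i})/8$, so the champion's gap contracts. If evaluation has cost exponent $b$, selection then has exponent $\max(b,\beta)$. Multilevel averaging preserves any exponent $b\ge2$. The exponent thus stops changing after the first stage, and logarithms appear only when two exponents tie. The full proof is in Appendix B. ∎

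**Discussion** Together, Theorems 1 and 2 identify the minimax simple regret at constant confidence. We have not optimized the dependence on $\delta$. Theorem 2 applies in particular under the two-sided condition of Carpentier and Valko. For $H=1$ and $\beta>2$, it therefore rules out the lower bound $(\log n/n)^{1/\beta}$ that they conjectured. Theorem 1 concerns the class defined by Assumption 2. Its reservoirs are discrete, with a number of atoms that grows with $n$.

## 4 Extensions

### 4.1 Deterministic simulators

Suppose that each action leads to a single state. Then Eval$(a,l)$ can pull $a$ once and return either the reward or Value$(s',l)$.

**Corollary 1.** *For deterministic problems and every $\beta>0$, the regret bounds of Theorems 1 and 2 hold, for fixed $\delta$, with*
$$\psi(n)=n^{-1/\beta}(\log n\,\log\log n)^{(H-1)/\beta}.$$

The proof is in Appendices B.4 and C.3. For $\beta>2$, arbitrary randomness in the rewards and transitions therefore costs only a constant factor.

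### 4.2 Long horizons

**Corollary 2.** *For every $\eta>0$, there is a constant $C$ that does not depend on $H$ such that* Select$(s_0,l)$ *uses at most $C^H\varepsilon^{-\max(2,\beta)-\eta}$ calls in expectation, where $\varepsilon=2^{-l}$.*

The proof is in Appendix B.4. The next example shows that a factor exponential in $H$ is necessary.

### 4.3 A lower bound on the mass is not enough

Consider the following needle-in-a-haystack problem, in the spirit of Kearns et al. (2002). Transitions are deterministic and the root is *good*. An action drawn at a good state leads to a good state with probability $p$. All other actions lead to bad states. The reward is $2\varepsilon$ at good terminal states and $0$ at bad ones.

Run a learner with all rewards set to zero. This determines at most $n$ terminal states and a recommendation. The true run is identical unless one of these terminal states is good. Hence
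$$\mathbb P(r_n\le\varepsilon)\le p+np^H .$$
With $p=1/4$, Assumption 2 holds with $\kappa=4$, and order $4^H$ calls are needed. With $p=(2\varepsilon)^\beta$, we have $F_s(x)\ge x^\beta$ for all $x\le1$, yet order $\varepsilon^{-\beta H}$ calls are needed. So the *upper* half of the condition of Carpentier and Valko is what removes the horizon from the exponent.

**Conclusion** For regular reservoirs, planning at a fixed horizon has the same exponent as a single infinitely many armed bandit. Each additional decision costs a logarithmic factor, which Theorems 1 and 2 determine up to a constant.

## A Additional notation

We write $\|Y\|=(\mathbb EY^2)^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide constants that depend on $H,\beta,\kappa,D$ in Appendix B, and only on $H,\beta$ in Appendix C.

In Appendix C, learners are randomized and make a bounded number of calls. We often argue *one component at a time*. Suppose that a learner interacts with components that are independent, possibly given some hidden data. For any one component, the other components and those data act as private randomness of the learner. An inequality between expectations that holds for every learner facing one component can therefore be applied to each component, given the history at its creation, and then summed. Likewise, replacing a component by an exact simulator does not change the law of what the rest of the system sees.

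## B Full proof of Theorem 2

### B.1 Roadmap

We prove by induction on the height that, for all $l\ge0$,
$$
\|\mathrm{Eval}(a,l)-Q(a)\|\le2^{-l},\quad
\|\Delta(\mathrm{Select}(s,l))\|\le2^{-l},\quad
\|\mathrm{Value}(s,l)-V(s)\|\le2^{-l}.
\tag{2}
$$
The first bound is immediate at height $1$. At each height, the first two bounds imply the third by the triangle inequality. Section B.2 derives the second from the first, and Section B.3 passes to the next height.

Let $A_h(l)\ge1$ be the largest expected cost of Eval at height $h$ and levels at most $l$. Let $B_h(l)$ be the corresponding quantity for Select and Value. Section B.4 bounds these costs.

### B.2 Choosing among actions

Fix a state $s$, which by symmetry is not the opponent's, and write $F=F_s$. By Chebyshev's inequality, Eval$(a,j+1)$ is within $2^{-j}$ of $Q(a)$ with probability at least $3/4$. By Hoeffding's inequality, Med$(a,j,p)$ is within $2^{-j}$ with probability at least $1-p$.

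Fix a phase $i$ and condition on its initial champion, whose gap is $g$. Put $x_j=g+2^{-j}$. Let $\pi_j$ be the probability that a fresh challenger survives the first $j$ duels, with $\pi_0=1$.

**Lemma 1.** *A challenger with gap at most $x_i$ survives all duels with probability at least $1/2$. Moreover, $\pi_j\le2D^3F(x_j)$ for $0\le j\le i$.*

*Proof.* In duel $j$, both medians are accurate with probability at least $1-2p_{ij}$. In that case, the challenger survives if its gap is at most $x_j$. It is discarded if its gap exceeds $g+5\cdot2^{-j}$, and in particular if its gap exceeds $5x_j$. The first claim follows from $\sum_jp_{ij}\le1/4$.

For the second claim, let $k$ be the largest index in $\{0,\dots,j\}$ with $\Delta(a)\le5x_k$. Given $a$, the duels are independent, and each of the duels $k+1,\dots,j$ is survived with probability at most $1/(2D)$. Since $5x_k\le2^{3+j-k}x_j$,
$$
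\pi_j\le\sum_{k=0}^jF(5x_k)(2D)^{k-j}\le D^3F(x_j)\sum_{k=0}^j2^{k-j}\le2D^3F(x_j).\qquad∎
$$

**Accuracy.** The survivors are i.i.d. By Lemma 1, each has gap at most $x_i/8$ with probability at least
$$\frac{F(x_i/8)/2}{2D^3F(x_i)}\ge\frac1{4D^6}.$$
The probability that none does is at most $e^{-17/4}<1/64$. Let $g'$ be the smallest gap among the $m+1$ finalists. Since $g'\le g\le x_i$ always holds,
$$\mathbb E[g'^2\mid c_{i-1}]\le x_i^2/64+x_i^2/64\le(x_i/4)^2 .$$
The largest estimation error $e^*$ in step 3 satisfies $\|e^*\|\le\sqrt{m+1}\,2^{-i-k_0}\le2^{-i}/8$. As $\Delta(c_i)\le g'+2e^*$, we get
$$\|\Delta(c_i)\|\le\tfrac14\big(\|\Delta(c_{i-1})\|+2^{-i}\big)+\tfrac14\,2^{-i}.$$
Starting from $\Delta(c_0)\le1$, this gives $\|\Delta(c_i)\|\le2^{-i}$ for all $i$.

**Cost.** Whatever $g$ is, Lemma 1 and Assumption 2 give
$$\frac{\pi_{j-1}}{\pi_i}\le4D^3\frac{F(x_{j-1})}{F(x_i)}\le4D^3\kappa\,2^{\beta(i-j+1)}.$$
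By Wald's identity, the expected cost of obtaining one survivor is the expected cost of one challenger divided by $\pi_i$. Summing over the phases yields
$$
B_h(l)\lesssim\sum_{i=1}^{l+1}\Big[A_h(i+k_0)+\sum_{j=1}^i2^{\beta(i-j)}\log\big(2\min(j,i-j+1)\big)A_h(j+1)\Big].
\tag{3}
$$

### B.3 Averaging over next states

The expectation of Eval$(a,l)$ telescopes to $\mathbb E\,\mathrm{Value}(s',J)$, so its bias is at most $2^{-J}$. By (2), each difference at level $j$ has second moment at most $9\cdot4^{-j}$. The variance is therefore at most
$$
\sum_{j=1}^J\frac{9\cdot4^{-j}}{N_j}\le4^{-J}\sum_{j=1}^J\Big(\frac1J+\frac1{(J-j+1)^2}\Big)\le3\cdot4^{-J}.
$$
The mean squared error is at most $4\cdot4^{-J}=4^{-l}$, which completes the proof of (2). The cost satisfies
$$
A_{h+1}(l)\lesssim\sum_{j=1}^{J}4^{J-j}\min\big(J,(J-j+1)^2\big)B_h(j).
\tag{4}
$$

### B.4 Solving the recursion

Let $f(l)$ be a product of nonnegative powers of $l+2$ and $\log(l+2)$. If $A_h(l)\lesssim2^{bl}f(l)$, then (3) gives
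$$
B_h(l)\lesssim\begin{cases}
2^{bl}f(l),&b>\beta,\\
2^{bl}f(l)\,(l+2)\log(l+2),&b=\beta,\\
2^{\beta l},&b<\beta.
\end{cases}
$$
To see this, bound the minimum in (3) by $i-j+1$, by $i$ and by $j$, respectively. If $B_h(l)\lesssim2^{bl}f(l)$, then (4) gives
$$
A_{h+1}(l)\lesssim\begin{cases}
2^{bl}f(l)\,(l+2)^2,&b=2,\\
2^{bl}f(l),&b>2.
\end{cases}
$$
Here we bound the minimum by $J$ and by $(J-j+1)^2$, respectively. Starting from $A_1(l)=4^l$, these rules give $B_H(l)\le C_1\Psi(2^{-l})$ for $l\ge2$. This proves the first part of the theorem.

For the second part, we may assume that $\delta n$ exceeds a large constant, since otherwise the claimed bound exceeds $1$. Let $l$ be the largest integer with $C_1\Psi(2^{-l})\le\delta n/2$. Then $2^{-l}\lesssim\psi(\delta n)\le\delta^{-1/2}\psi(n)$. By Markov's inequality, phase $l$ ends within $n$ calls with probability at least $1-\delta/2$. Also $\mathbb E\sup_{i\ge l}\Delta(c_i)^2\le\frac43\,4^{-l}$. So, with probability at least $1-\delta/3$, all champions from phase $l$ onwards have gap at most $2^{1-l}\delta^{-1/2}$. This proves Theorem 2. ∎

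For Corollary 1, we have $A_1(l)=1$ and $A_{h+1}(l)\le1+B_h(l)$. The rules above then give $B_H(l)\lesssim2^{\beta l}(l\log l)^{H-1}$ for $l\ge2$, and the regret bound follows in the same way.

For Corollary 2, take $b=\max(2,\beta)+\eta$ and $f=1$. The constants in (3) and (4) do not depend on $h$ or $H$, so each stage multiplies the bound by the same constant.

## C Full proof of Theorem 1

### C.1 Roadmap

It suffices to construct, for every small $\varepsilon$, a problem on which
$$
n\le c\,\Psi(\varepsilon)\quad\Longrightarrow\quad\mathbb P(r_n\le\varepsilon)\le1/2 .
\tag{5}
$$
For $\beta>2$, we use a deterministic tree. For $\beta\le2$, we construct subtrees that can be simulated cheaply from a single Gaussian arm, and we show that each added stage makes the simulation cheaper.

Composing lower bounds by simulation from a noisy oracle is an idea of Ben-David and Blais (2020). Moment matching was applied to reservoirs by Wang et al. (2022). The iterated logarithm has the same origin as the gap entropy of best-arm identification (Chen et al., 2017; Aronow et al., 2026). No result from these papers is needed below.

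Call a finitely supported law on $\mathbb R$ *regular* if, for some $x_0>0$, the mass within distance $x$ of its largest point is of order $\min(1,\max(x,x_0))^\beta$, with constants that depend only on $\beta$. Such a law satisfies the inequality of Assumption 2, with $\kappa$ depending only on $\beta$. So does its image under any map whose difference quotients lie in $[w,2w]$ for some $w>0$.

### C.2 A lemma on scales

**Lemma 2.** *Let $M\ge2$, let $(S_j)$ be nonnegative and nonincreasing, and let $t_j\ge0$. Suppose that, for all integers $J/2\le j<J$ and $k\ge0$,*
$$S_j\le M2^{-k}t_j+M^{2^k}(S_j-S_{j+k}).$$
*If $J$ is large enough in terms of $M$, then $\sum_{J/2\le j<J}t_j\ge c_M\,S_J\,J\log J$, where $c_M>0$.*

*Proof.* Taking $k=0$ gives $t_j\ge S_j/M$. Put $j_0=\lceil3J/4\rceil$. If $S_{j_0}\ge S_J\log J$, it suffices to sum over $J/2\le j\le j_0$.

Otherwise, take the largest $k$ with $M^{2^k}\le\sqrt J$, so that $2^k$ has order $\log J$. Sum the hypothesis over $j_0\le j<J$. The differences telescope, and we obtain
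$$\tfrac15JS_J\le M2^{-k}\sum_jt_j+k\sqrt J\,S_{j_0}.$$
The last term is at most $k\sqrt J\,S_J\log J$, which is at most $JS_J/10$ for large $J$. ∎

### C.3 Case $\beta>2$

This construction is deterministic and works for every $\beta>0$. It therefore also proves the lower bound of Corollary 1.

Put $q=2^{-\beta}$. Each state has an integer *type* $j\ge0$. Each action has a hidden independent label $I\ge0$ with $\mathbb P(I\ge i)=q^i$, and leads from type $j$ to type $\min(j,I)$. A terminal state of type $j$ has reward $1-2^{-j}$. Every state of type $j$ then has value $1-2^{-j}$, and the law of the values of its actions is regular.

We identify an action with the state to which it leads, and make pulls free. A call now creates a child of a known node, and the types of leaves are observed. For a root of type $j$, let $Z$ be the number of its children whose subtree contains an observed leaf of type $j$.

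**Lemma 3.** *For a root of height $h$ and large type $J$, every learner satisfies*
$$\mathbb EZ\lesssim q^J(J\log J)^{-(h-1)}\,\mathbb E[\text{calls}].$$

*Proof.* For $h=1$, each call gives a leaf of type $J$ with probability $q^J$.

Assume the claim at height $h$, and consider one child of a root of height $h+1$. Let $\mathbb P_j$ be the law of its exploration when its type is $j$, and let $n_j$ be the expected number of calls below it. Let $Z'$ be the count $Z$ with this child as the root. For $j\le J$, let $S_j$ be the probability under $\mathbb P_J$ that a leaf of type at least $j$ is seen below it. Put $S_j=S_J$ for $j>J$.

Fix $j<J$, and couple $\mathbb P_j$ and $\mathbb P_J$ by using the same labels below the child. The two runs agree until a leaf of type at least $j$ appears. Hence $\mathbb P_j(Z'\ge1)=S_j$.

Now condition on the learner's randomness and on all labels truncated at $j$. This determines the type-$j$ run. The labels of the $Z'$ counted children are at least $j$, and each equals $j$ independently with probability $1-q$. If they all do, the two runs coincide, and the largest leaf type seen is $j$. Therefore
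$$S_j-S_{j+1}\ge\mathbb E_j\big[(1-q)^{Z'};\,Z'\ge1\big].$$
Split the event $\{Z'\ge1\}$ according to whether $Z'\ge2^k$. This gives, for every $k\ge0$,
$$S_j\le2^{-k}\,\mathbb E_jZ'+(1-q)^{-2^k}(S_j-S_{j+k}).$$
By Lemma 2 and the induction hypothesis,
$$S_J\,J\log J\lesssim\sum_{J/2\le j<J}\mathbb E_jZ'\lesssim(J\log J)^{-(h-1)}\sum_{j<J}q^jn_j .$$
The child is counted in $Z$ with probability $q^JS_J$, and the expected number of calls below it is at least $(1-q)\sum_{j<J}q^jn_j$. Summing over the children proves the claim. ∎

Give the root the type $L$ such that $2^{-L-1}\le\varepsilon<2^{-L}$. Only children of type $L$ are $\varepsilon$-optimal. Suppose that a learner recommends one with probability above $1/2$. If $H=1$, this forces $nq^L\ge1/2$.

If $H\ge2$, descend from the recommended child, using the deterministic version of Select$(\cdot,L+H)$ at each height. By (2), each step loses the type $L$ with probability at most $4^{-H}$. By Section B.4 and Markov's inequality, from a child of type $L$ this reaches a leaf of type $L$ with probability at least $1/2$ within $Cq^{-L}(L\log L)^{H-2}$ calls. Lemma 3 then gives
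$$\tfrac14\lesssim q^L(L\log L)^{-(H-1)}\Big(n+Cq^{-L}(L\log L)^{H-2}\Big).$$
For large $L$, this forces $n\gtrsim q^{-L}(L\log L)^{H-1}$, which proves (5). ∎

### C.4 Simulation tools for $\beta\le2$

A *Gaussian arm* with drift $\theta$ answers a *probe* of precision $t$ with an independent $\mathcal N(\theta t,t)$ variable. We write $\tau$ for the total precision spent on an arm, and $W$ for the sum of its answers. Relative to drift $0$, the likelihood of drift $\theta$ is $e^{\theta W-\theta^2\tau/2}$. All our simulators make boundedly many probes, of bounded precision, for each call.

A **$(w,\rho)$-family of height $h$** is a collection of actions $(a_\theta)_{\theta\in[-5,5]}$ of height $h$ with three properties.

- All states below these actions satisfy Assumption 2, with $\kappa$ depending only on $\beta$.
- The difference quotients of $\theta\mapsto Q(a_\theta)$ lie in $[w,2^{h/H}w]$.
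- A simulator that does not know $\theta$, but can probe a Gaussian arm with drift $\theta$, answers all calls at and below $a_\theta$ with the correct law. For every $\theta$ and every learner, $\mathbb E\tau\le\rho\,\mathbb E[\text{calls}]$.

The ratio $w^2/\rho$ plays the role of the noise variance of one call.

Let $\Phi$ be the standard normal distribution function, and put $\alpha=1/(20H)$. On $[-5\alpha,5\alpha]$, we have $1/3\le\Phi\le2/3$ and $2^{-1/H}\le\Phi'/\Phi'(0)\le1$. The answer to a probe of precision $\alpha^2$ is positive with probability $\Phi(\alpha\theta)$. Bernoulli rewards with this mean therefore form a family of height $1$ with $w\asymp\rho\asymp1$.

To add a stage, we hide $\theta$ in the digits of the end point of a reservoir. Fix $\gamma\in(0,1)$. A *code* is a regular law $G$ on $[-5,5]$ that depends on bits $\xi_1,\dots,\xi_L$, and possibly on further independent coins. Reading the bit $\xi_l$ has *price* $\gamma^{-2l}$.

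**Lemma 4 (Adding a stage).** *Suppose that we have a $(w,\rho)$-family of height $h<H$, and a code with the following two properties for some $v,u>0$.*

1. *Switching $\xi_l$ from $0$ to $1$ raises the largest point of $G$ by a nonnegative amount, whose mean over the coins is $v\gamma^l$.*
2. *Let the bits be independent, with unknown means in $[1/3,2/3]$. A reservoir of Gaussian arms with drifts drawn from $G$ can be simulated at expected price at most $u(\mathbb ET+\rho\,\mathbb EN)$. Here $T$ is the total precision and $N$ is the number of arms drawn.*

*Then there is a $(w',\rho')$-family of height $h+1$ with $w'\asymp vL\gamma^Lw$ and $\rho'\asymp u\gamma^{2L}\rho$. In particular,*
$$\frac{w'^2}{\rho'}\asymp L^2\,\frac{v^2}u\,\frac{w^2}\rho .$$

*Proof.* Put $\alpha_l=\alpha\gamma^{L-l}$. A pull of the new action $a'_\theta$ draws independent bits with $\mathbb P(\xi_l=1)=\Phi(\alpha_l\theta)$, and draws the coins. It returns the state whose reservoir is the law of $a_\mu$ for $\mu\sim G$. This state satisfies Assumption 2, and its value is $Q(a_\mu)$ at the largest point $\mu$ of $G$. Differentiating the product law of the bits gives
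$$\frac d{d\theta}Q(a'_\theta)=\sum_{l=1}^L\alpha_l\,\Phi'(\alpha_l\theta)\,I_l,$$
where $I_l\in[wv\gamma^l,\,2^{h/H}wv\gamma^l]$ is the mean effect of switching $\xi_l$ on the value. The slope condition thus holds with $w'=2^{-1/H}\alpha\Phi'(0)\,vL\gamma^Lw$.

For the simulator, first replace each $a_\mu$ by its own simulator, running on a Gaussian arm with drift $\mu$. In total, $\mathbb ET\le\rho\,\mathbb E[\text{calls}]$ and $N\le\text{calls}$. Next, simulate the Gaussian reservoir of each state by property 2. Finally, generate $\xi_l$ only when it is read, from the sign of a probe of precision $\alpha_l^2=\alpha^2\gamma^{2L}\gamma^{-2l}$ on the arm with drift $\theta$. Each replacement is exact, and we may take $\rho'=2\alpha^2u\gamma^{2L}\rho$. ∎

To verify property 2, we use a version of the maximal agreement coupling (see Völlering, 2016). Let $\xi=(\xi_1,\dots,\xi_L)$ range over a finite set, and let the drift of one arm have law $G_\xi$. For a history $y$ of probes and answers, put
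$$
p(y)=\int e^{\mu W-\mu^2\tau/2}\,G_\xi(d\mu).
$$
Let $p^k(y)$ be the minimum of this quantity over all $\xi'$ that agree with $\xi$ in the first $k$ coordinates.

**Lemma 5 (Lazy reading).** *There is a simulator of the arm that is exact for every $\xi$ and reads the coordinates in order. Given $\xi$ and the final history $y$, it has read more than $k$ coordinates with probability $1-p^k(y)/p(y)$.*

*Proof.* We have $p^0\le\dots\le p^L=p$, and $p^k$ can be computed from the first $k$ coordinates. Put $p^{-1}=0$. The simulator maintains a variable $U$ that is uniform on $[0,p(y)]$ given $y$. Initially $p=1$.

Let $\mathsf N$ be the law of the next answer under drift $0$, and put $\bar p^k=\int p^k(y,x)\,\mathsf N(dx)$. Each likelihood is a martingale, so $\bar p^k\le p^k(y)$, with equality for $k=L$. Read coordinates up to the first $k$ with $U\le\bar p^k$. Then draw the answer $x$ and the new value $U'$ from $\mathsf N\otimes\text{Lebesgue}$, conditioned on
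$$p^{k-1}(y,x)<U'\le p^k(y,x).$$
This layer has mass $\bar p^k-\bar p^{k-1}$, and it is chosen with probability proportional to that mass. So $(x,U')$ is uniform under the graph of $p(y,\cdot)$. This proves exactness and restores the invariant.

Since $\bar p^k\le p^k(y)$, the index $k$ never decreases. The number of coordinates read is therefore always $\min\{k:U\le p^k(y)\}$. ∎

### C.5 Case $\beta<2$

Put $q=1/100$ and $\gamma=q^{1/\beta}\le1/10$. For $b\in\{0,1\}$, let $Y_b$ be uniform on two points, with
$$
\mathbb EY_b=-\frac{q(3+b)}{1-q},\qquad \mathbb EY_b^2=\frac{1-q(3+b)^2-q\gamma^2}{1-q}.
$$
The mean lies in $[-0.05,0]$ and the second moment in $[0.8,1]$. So $Y_b$ exists and $|Y_b|\le2$.

Define $G_\xi$ recursively. For the empty string, it is uniform on $\{-1,1\}$. Otherwise, a sample is
$$
\begin{cases}
Y_{\xi_1}&\text{with probability }1-q,\\
3+\xi_1+\gamma X,\quad X\sim G_{(\xi_2,\dots,\xi_L)},&\text{with probability }q.
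\end{cases}
$$
By induction, every $G_\xi$ is supported in $[-5,5]$ and has mean $0$ and second moment $1$. Its largest point is $\sum_l\gamma^{l-1}(3+\xi_l)+\gamma^L$, so property 1 holds with $v=1/\gamma$.

The *depth* of a sample is the number of times that the second branch is taken. It is at least $k$ with probability $\gamma^{\beta k}$, for $k\le L$. A sample of depth $k<L$ lies between $\gamma^k$ and $7\gamma^k$ below the largest point. A sample of depth $L$ lies $0$ or $2\gamma^L$ below it, with equal probabilities. Hence $G_\xi$ is regular.

**Lemma 6.** *For every $\xi$, the simulator of Lemma 5 has expected price $\lesssim\mathbb E\tau$.*

*Proof.* Fix $0\le k<L$ and put $x_k=\sum_{l\le k}\gamma^{l-1}(3+\xi_l)$. Changing the bits after the $k$-th changes only the part of $p(y)$ that comes from depth at least $k$. That part equals
$$
q^k\,e^{x_kW-x_k^2\tau/2}\int f\,dG_{(\xi_{k+1},\dots,\xi_L)},
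\qquad f(x)=\exp\big(\gamma^k(W-x_k\tau)x-\gamma^{2k}\tau x^2/2\big).
$$
Let $\eta=\gamma^k(|W-x_k\tau|+\sqrt\tau)$. If $\eta\le1$, then $f\asymp1$ and $|f'''|\lesssim\eta^3$ on $[-5,5]$. The first two moments do not depend on the bits. By Taylor's formula, changing the bits therefore lowers the integral by a fraction at most $C\eta^3$. For every $\eta$, this fraction is also at most $1$.

The ratio of this part to $p(y)$ is the posterior probability of depth at least $k$. Lemma 5 thus gives
$$\mathbb P(\xi_{k+1}\text{ is read})\lesssim\mathbb E\big[\mathbf 1\{\text{depth}\ge k\}\min(1,\eta^3)\big],$$
where the expectation refers to a real arm with drift $\mu\sim G_\xi$.

Put $R=((W-\mu\tau)^2+\tau)^{1/2}$. At depth at least $k$, we have $|\mu-x_k|\le5\gamma^k$, so $\eta\le7\gamma^kR$ whenever $\gamma^kR\le1$. The expected price is therefore at most a constant times
$$\mathbb E\sum_{k\ge0}\gamma^{-2k}\min\big(1,(\gamma^kR)^3\big)\lesssim\mathbb ER^2=2\,\mathbb E\tau .$$
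The last equality follows from optional stopping. ∎

Giving each arm its own simulator proves property 2 with $u\asymp1$. Applying Lemma 4 a total of $H-1$ times yields a family of height $H$ with
$$w\ge2^{-CL},\qquad w^2/\rho\gtrsim L^{2(H-1)}.$$
Take $L=\lfloor c'\log(1/\varepsilon)\rfloor$, with $c'$ so small that $\theta=2\varepsilon/w\le1$. Let the root reservoir give $a_\theta$ with probability $1/4$, and $a_0$ otherwise. It satisfies Assumption 2 with $\kappa=4$, and only $a_\theta$ is $\varepsilon$-optimal.

Simulate all root actions from Gaussian arms. Compare this with the experiment in which the parameters are drawn in the same way, but all probes have drift $0$. There, the recommendation has parameter $\theta$ with probability $1/4$. The Kullback–Leibler divergence of the real experiment from this one is at most $\theta^2\rho n/2$. By Pinsker's inequality,
$$\mathbb P(r_n\le\varepsilon)\le\tfrac14+\sqrt{n\varepsilon^2\rho/w^2}.$$
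This proves (5). ∎

### C.6 Case $\beta=2$

Here each stage must produce both a factor $L^2$ and a factor $L\log L$. The code has two layers. The outer layer makes informative arms expensive to find. The inner layer ensures that a bit is needed only when two informative arms reach its level.

**The outer layer.** For $z$ in a finite subset of $[0,1]$, let
$$G^z=\sum_{j=0}^{K-1}\tfrac34\,4^{-j}\,\delta_{-2^{-j}}+4^{-K}\delta_{2^{-K}z}.$$

**Lemma 7.** *For large $K$, an arm with drift drawn from $G^z$ can be simulated so that, for every $z$,*
$$\mathbb P(z\text{ is read})\lesssim\frac{4^{-K}}{K\log K}\big(\mathbb E\tau+2^{-K/4}\big).$$

*Proof.* Apply Lemma 5 with the single coordinate $z$. Let $\mathbb P_\infty$ be the law under drift $0$, and let $\Lambda_z$ be the likelihood of drift $2^{-K}z$. Since $\mathbb E_\infty\Lambda_z=1$,
$$
\mathbb P(z\text{ is read})=\mathbb E_\infty[p-p^0]=4^{-K}\,\mathbb E_\infty\big[1-\min_{z'}\Lambda_{z'}\big]
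\le4^{-K}\,\mathbb E_\infty\min\big(1,\,2^{-K}|W|+4^{-K}\tau/2\big).
$$
View the answers as increments of a Brownian motion $(W_t)$ with drift, so that $\tau$ is a bounded randomized stopping time. Let $\sigma_j$ be the first time at which $\max(|W_t|,\sqrt t)=2^j$. Put $S_j=\mathbb P_\infty(\tau\ge\sigma_j)$ and $J=\lfloor K/2\rfloor$. Then
$$\mathbb P(z\text{ is read})\le4^{-K}\big(S_J+2\cdot2^{-K/2}\big).\tag{6}$$

Let $\mathbb P_j$ be the law under drift $-2^{-j}$, and put $t_j=4^{-j}\mathbb E_j\tau$. Then $\sum_{j<K}t_j\le\frac43\mathbb E\tau$. The density of $\mathbb P_j$ with respect to $\mathbb P_\infty$ at time $t$ is $\exp(-2^{-j}W_t-4^{-j}t/2)$. It is at least $e^{-3/2}>1/5$ at time $\sigma_j$, and at most $e^{2^k}$ before time $\sigma_{j+k}$. Hence
$$S_j/5\le\mathbb P_j(\tau\ge\sigma_j)\le\mathbb P_j(\tau\ge\sigma_{j+k})+e^{2^k}(S_j-S_{j+k}).$$
If $\tau\ge\sigma_{j+k}$, then either $\tau\ge2^{k-1}4^j$, or the $\mathbb P_j$-martingale $W_t+2^{-j}t$ reaches $2^{j+k-1}$ in absolute value by time $\tau$. The inequalities of Markov and Doob give
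$$\mathbb P_j(\tau\ge\sigma_{j+k})\le(2^{1-k}+4^{1-k})\,t_j\le6\cdot2^{-k}t_j .$$
Lemma 2 therefore applies with $M=30$, and shows that $S_J\lesssim\mathbb E\tau/(K\log K)$. Substituting this into (6) finishes the proof. ∎

**The inner layer.** Put $\gamma=1/8$ and $q=\gamma^2$. Toss fair coins $b_0,\dots,b_L$. For $1\le l\le L$, let $\zeta_l=\xi_l$ if $b_{l-1}=0$, and let $\zeta_l$ be a further fair coin otherwise. Level $l$ has a *key* $e_l$ and a law $\nu_l$ on the digits $\{0,1,2,3\}$:

- if $b_l=0$, then $e_l=1+\zeta_l$ and $\nu_l(1+\zeta_l)=q$;
- if $b_l=1$, then $e_l=3$ and $\nu_l(3)=\nu_l(2-\zeta_l)=q$.

The remaining mass is on $0$. For either value of $\zeta_l$, the average of $\nu_l$ over $b_l$ is the same law $\bar\nu$, which gives mass $q/2$ to each of $1,2,3$.

A *word* $d_1\dots d_L$ *matches to level $l$* if $d_i=e_i$ for all $i\le l$. Words are generated digit by digit. The digit $d_l$ has law $\nu_l$ if the word matches to level $l-1$, and law $\bar\nu$ otherwise. Put $z=\sum_l\gamma^ld_l\in[0,1]$. Our code $G$ is the mixture of the laws $G^z$ over a random word.

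A word matches to level $l$ with probability $\gamma^{2l}$. No digit in the support of $\nu_l$ exceeds $e_l$. A word whose first mismatch is at level $l$ therefore has $z$ between $\frac47\gamma^l$ and $\frac{24}7\gamma^l$ below $\sum_i\gamma^ie_i$. It follows that $G$ is regular, with largest point $2^{-K}\sum_i\gamma^ie_i$. Switching $\xi_l$ from $0$ to $1$ raises $e_l$ by one if $b_{l-1}=b_l=0$, and changes no key otherwise. So property 1 holds with $v=2^{-K}/4$.

**Lemma 8.** *Let the bits be independent, with unknown means in $[1/3,2/3]$. A source of words from one realization of the levels can be simulated at expected price at most $3/q$ times the expected number of words requested.*

*Proof.* Call level $l$ *open* once two words match to level $l-1$. The open levels are $1,\dots,k$ for some $k\ge0$. The simulator stores the words, the coin $b_0$, and the pairs $(\zeta_l,b_l)$ of the open levels. If $k<L$, at most one word matches to level $k$. We call it the *pending* word.

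*The law of the closed levels.* The joint probability of the levels and the words is a product over $l$. Level $l$ contributes $\frac12\mathbb P(\zeta_l\mid b_{l-1})$, a factor $\nu_l(d_l)$ for each word that matches to level $l-1$, and a factor $\bar\nu(d_l)$ for each other word. At a closed level, at most one word matches to level $l-1$. For that word,
$$\tfrac12\nu_l(d_l)=\bar\nu(d_l)\,\chi(b_l\mid\zeta_l,d_l),$$
where $\chi(\cdot\mid\zeta_l,d_l)$ is a probability on $\{0,1\}$, by the averaging property of $\nu_l$. Given the stored data, the closed levels can therefore be generated in order, as follows.

- Draw $\zeta_l$ from its *prior* law given $b_{l-1}$.
- Draw $b_l$ from $\chi(\cdot\mid\zeta_l,d_l)$ if a pending word $d$ matches to level $l-1$, and toss a fair coin otherwise.

*The simulator.* Generate a new word digit by digit. At open levels, and after a mismatch, the law of the next digit is known. Suppose that the word reaches a closed level $l$ while still matching.

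If no word is pending, the closed levels have their prior law. The remaining digits are then i.i.d. with law $\bar\nu$, and the new word becomes pending.

If a word is pending, open level $l$ by the rule above and continue. This reads $\xi_l$ only if $b_{l-1}=0$. Every step uses the true conditional law, and none uses the means of the bits.

*The price.* Condition on the data stored before a request. The request reads $\xi_l$ only if $l>k$, $b_{l-1}=0$, and both the pending word and the new word match to level $l-1$. Given all the levels, the new word does so with probability $q^{l-1}$, while the price of $\xi_l$ is $q^{-l}$. The expected price of the request is thus at most
$$\frac1q\sum_{i\ge k}\mathbb P\big(\text{the pending word matches to level }i,\ b_i=0\big).$$
The term $i=k$ is at most $1$. A term $i>k$ vanishes unless the pending word has $d_i\in\{1,2\}$. Suppose that $d_i$ is its $t$-th such digit after level $k$. Matching requires each of these $t$ digits to equal $1+\zeta$ at its level. By the description of the closed levels, this has probability at most $(2/3)^t$. The sum is therefore at most $1+\sum_{t\ge1}(2/3)^t=3$. ∎

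**Combining the layers.** Attach an independent word to each arm, and simulate the arm by Lemma 7. Request its word from the simulator of Lemma 8 only when $z$ is read. Given a $(w,\rho)$-family, let $K$ be the smallest integer with $K\ge L$ and $2^{-K/4}\le\rho$. Then property 2 holds with $u\asymp4^{-K}/(K\log K)$. Lemma 4 thus multiplies $w^2/\rho$ by order $L^2K\log K\ge L^3\log L$.

By induction, $K\lesssim L$ at every stage. For large $L$, we obtain a family of height $H$ with
$$w,\rho\ge2^{-CL},\qquad w^2/\rho\gtrsim(L^3\log L)^{H-1}.$$

**The root.** Take $L=\lfloor c'\log(1/\varepsilon)\rfloor$, and now let $K$ be the largest integer with $2^{-K}w>\varepsilon$. If $c'$ is small, then $K\ge L$ and $2^{-K/4}\le\rho$. A root action is generated by drawing $z\in\{0,1\}$ with $\mathbb P(z=1)=1/4$, then drawing $\mu\sim G^z$, and returning $a_\mu$. The law of $\mu$ is regular. An action is $\varepsilon$-optimal only if $\mu=2^{-K}$, which requires $z=1$.

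Simulate the root actions from Gaussian arms, and simulate those arms by Lemma 7. Until some $z$ is read, the run does not depend on any $z$. Hence
$$
\mathbb P(r_n\le\varepsilon)\le\frac14+\mathbb P(\text{some }z\text{ is read})
\le\frac14+C\,\frac{4^{-K}\rho n}{K\log K}
\le\frac14+\frac{C'n\varepsilon^2}{L^{3H-2}(\log L)^H}.
$$
This proves (5), and completes the proof of Theorem 1. ∎
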